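\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PL}{\mathrm{PL}}
\newcommand{\PLdep}{\mathrm{PL}(\mathsf{dep})}
\newcommand{\CPL}{\mathsf{CPL}}
\newcommand{\TPL}{\mathsf{TPL}}
\newcommand{\PDL}{\mathsf{PDL}}
\newcommand{\cuml}{^{\mathsf{cuml}}}
\newcommand{\pref}{^{\mathsf{pref}}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\SEnt}{\mathrm{SuccEnt}}
\newcommand{\tlist}{\mathsf{list}}
\newcommand{\tflat}{\mathsf{flat}}
\newcommand{\tdep}{\mathsf{dep}}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
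\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\coNEXP}{\mathsf{coNEXP}}
\newcommand{\SigE}{\Sigma_2^{\mathrm{exp}}}
\newcommand{\PiE}{\Pi_2^{\mathrm{exp}}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathcal{C}}
\newcommand{\dep}[1]{{=}(#1)}
\newcommand{\mods}[1]{\llbracket #1\rrbracket}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}

\title{Tight Complexity Bounds for Cumulative Entailment\\ in Propositional Team Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of entailment from a given finite cumulative model, for propositional dependence logic ($\PDL$) and for propositional logic with team semantics ($\TPL$). For explicitly listed models that are promised to be cumulative, entailment is $\Theta_2^p$-complete for $\PDL$ and $\NC$-complete for $\TPL$. For models given by circuits that output the labels explicitly, both problems are $\Pi_2^p$-complete. This closes the four gaps left by Sauerwald, Kontinen and Meier. We extend these results to every bound on the disjunction-width of the query and to labels that are described by formulas, where the complexity reaches $\Ptime^{\NEXP^{\NP}}$. We also show that it is $\coNP$-complete to decide whether an explicitly listed model is cumulative.
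\end{abstract}

\section{Introduction}

An agent often has to draw tentative conclusions about a whole collection of objects, such as the rows of a database. Team semantics supplies a language for properties of collections, functional dependence being the main example. Non-monotonic reasoning supplies an account of conclusions that hold only in the most typical cases. This paper asks what it costs to compute with both at once.

The framework is that of \citet{KLM} (KLM). A cumulative model consists of states, a preference relation between them, and a label for each state. In the team setting, a label is a set of teams. A formula $\varphi$ entails $\psi$ if the most preferred states that satisfy $\varphi$ also satisfy $\psi$. \citet{KMS} proved that, for $\PDL$ and $\TPL$, these models yield exactly the entailment relations that obey System~C.

Two earlier works treat the complexity of this kind of entailment. \citet{SMK} (SMK25) consider preferential models, in which each label is one team and the relation is a strict partial order. \citet{SKM} (SKM26) consider cumulative models. Both obtain the same bounds. For explicit models, entailment is $\NP$-hard and in $\Theta_2^p$ for $\PDL$, and it is $\NC$-hard and in $\Ptime$ for $\TPL$. For models given by circuits, it is $\Delta_2^p$-hard and in $\Pi_2^p$ for both logics. SKM26 leave matching bounds as an open problem.

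\paragraph{Contributions.}
We solve this problem as part of a classification with three parameters:
\begin{itemize}
\item the states and the relation are listed, or they are given by circuits;
\item a label is listed, or it is described by a classical formula, or it is described by a formula with dependence atoms;
\item the disjunction-width of $\varphi$ and $\psi$ is bounded by a constant, or it is unrestricted.
\end{itemize}
The second parameter is prompted by an observation in SKM26: a set of teams can be exponentially larger than a single team. This has no effect on the complexity while labels are written out, but it matters once they are described by formulas. The results are as follows.
\begin{enumerate}
\item For explicit models that are promised to be cumulative, entailment is $\Theta_2^p$-complete for $\PDL$ and $\NC$-complete for $\TPL$ (Theorem~\ref{thm:explicit}). The $\Theta_2^p$ lower bound needs only a linear order and three dependence atoms.
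\item Succinct entailment with listed labels is $\Pi_2^p$-complete for both logics (Theorem~\ref{thm:succinct}). The same proofs close the six gaps in the complexity table of SMK25 (Corollary~\ref{cor:pref}).
\item Every other combination of the parameters is complete for the class shown in Table~\ref{tab:main} (Theorems~\ref{thm:explicit}, \ref{thm:succinct} and~\ref{thm:formulas}). In particular, succinct entailment for $\PDL$ is $\Ptime^{\NEXP}$-complete when labels are single teams described by classical formulas. It is $\Ptime^{\NEXP^{\NP}}$-complete when labels are sets of teams described by formulas with dependence atoms.
\item Cumulativity of an explicit model with listed labels is $\coNP$-complete for both logics (Theorem~\ref{thm:promise}). If the promise in item~1 is dropped, entailment stays $\Theta_2^p$-complete for $\PDL$ and becomes $\coNP$-complete for $\TPL$.
\end{enumerate}

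\begin{table}[t]
\centering
\begin{tabular}{llccc}
\toprule
\textbf{Labels} & \textbf{Queries} & \textbf{Label checking} & $\Ent$ & $\SEnt$\\
\midrule
$\tlist$ & $\TPL$, $\PDL_1$ & $\NC$ & $\NC$ & $\Pi_2^p$\\
 & $\PDL_2$ & $\NL$ & $\NL$ & $\Pi_2^p$\\
 & $\PDL_k$ $(k\ge3)$, $\PDL$ & $\NP$ & $\Theta_2^p$ & $\Pi_2^p$\\
\midrule
$\tflat$ & $\TPL$, $\PDL_1$ & $\coNP$ & $\Theta_2^p$ & $\Pi_3^p$\\
 & $\PDL_2$ & $\PSPACE$ & $\PSPACE$ & $\PSPACE$\\
 & $\PDL_k$ $(k\ge3)$, $\PDL$ & $\NEXP$ & $\Ptime^{\NEXP[\log]}$ & $\Ptime^{\NEXP}$\\
\midrule
$\tdep$ & $\TPL$, $\PDL_1$ & $\coNP$ & $\Theta_2^p$ & $\Pi_3^p$\\
 & $\PDL_2$ & $\coNEXP$ & $\Ptime^{\NEXP[\log]}$ & $\Ptime^{\NEXP}$\\
 & $\PDL_k$ $(k\ge3)$, $\PDL$ & $\PiE$ & $\Ptime^{\SigE[\log]}$ & $\Ptime^{\SigE}$\\
\bottomrule
\end{tabular}
\caption{Each problem is complete for the class shown. $\Ent$ and $\SEnt$ are explicit and succinct entailment from a model that is promised to be cumulative. $\PDL_k$ means queries of disjunction-width at most $k$, and $\SigE=\NEXP^{\NP}$. The label formats are those of Definition~\ref{def:labels}.}
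\label{tab:main}
\end{table}

The proofs draw on several known ideas. \citet{JK} showed, in first-order dependence logic, that disjunctions of two and three dependence atoms can have $\NL$-complete and $\NP$-complete model checking. Disjunction-width, and the $\NL$ bound on data complexity at width two, are due to \citet{DKRV}. Much of the auxiliary column ``label checking'' adapts known results: $\NP$-completeness of model checking \citep{EL}, $\PiE$-completeness of monotonic entailment in $\PDL$ \citep{Han}, and $\PSPACE$- and $\NEXP$-completeness of dependency quantified Boolean formulas with two and three existential variables \citep{FT}. We prove these bounds in the special form that we need. To pass from labels to models, we use the lexicographic maximisation of oracle answers of \citet{Kre} and the census argument of \citet{Hem}. For classical logic, $\Pi_2^p$-hardness of reasoning from minimal models goes back to \citet{EG}.

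\section{Preliminaries}

\paragraph{Team-Based Logics.}
The formulas of $\PLdep$ are given by
\[
\varphi ::= p\mid\neg p\mid\bot\mid\top\mid\dep{\vec a,b}\mid\varphi\wedge\varphi\mid\varphi\vee\varphi ,
\]
where $p,b$ are variables and $\vec a$ is a possibly empty tuple of variables. The formulas without dependence atoms $\dep{\vec a,b}$ form $\PL$. A \emph{team} over a finite set $N$ of variables is a set $X$ of valuations $v\colon N\to\{0,1\}$. It satisfies a literal, $\top$ or $\bot$ if each of its members does. Further,
\begin{align*}
X&\models\dep{\vec a,b} &&\text{if } v(\vec a)=v'(\vec a)\text{ implies }v(b)=v'(b)\text{ for all }v,v'\in X,\\
X&\models\varphi\wedge\psi &&\text{if } X\models\varphi\text{ and }X\models\psi,\\
X&\models\varphi\vee\psi &&\text{if } X=Y\cup Z\text{ for some }Y\models\varphi\text{ and }Z\models\psi .
\end{align*}
With this semantics, $\PL$ gives the logic $\TPL$ and $\PLdep$ gives $\PDL$. Classical propositional logic is denoted by $\CPL$. We write $\mods\varphi$ for the set of teams over $N$ that satisfy $\varphi$. For $\theta\in\PL$, we write $X_\theta$ for the team of all valuations over $N$ that satisfy $\theta$ classically.

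\begin{proposition}[see \citealp{YV}]\label{prop:basic}
Let $\varphi\in\PLdep$ and $\theta\in\PL$.
\begin{enumerate}
\item $\mods\varphi$ contains the empty team and is closed under subteams (downward closure).
\item Whether $X\models\varphi$ depends only on the projection of $X$ to the variables of $\varphi$ (locality).
\item $X\models\theta$ if and only if $X\subseteq X_\theta$ (flatness).
\item Every non-empty downward closed set of teams over $N$ is $\mods\chi$ for some $\chi\in\PLdep$ over $N$.
\end{enumerate}
\end{proposition}

\begin{definition}[\citealp{DKRV}]
The \emph{(disjunction-)width} $w(\varphi)$ is $1$ for dependence atoms and $0$ for literals, $\top$ and $\bot$. Moreover, $w(\varphi\wedge\psi)=\max\{w(\varphi),w(\psi)\}$ and $w(\varphi\vee\psi)=w(\varphi)+w(\psi)$.
\end{definition}

Let $\PDL_k$ be the fragment of width at most $k$. Thus $\PDL_0=\TPL$, and we put $\PDL_\infty=\PDL$.

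\paragraph{Computational Complexity.}
For standard facts, including $\NL=\mathsf{coNL}$ and Savitch's theorem, see \citet{Pap}. We write $\SigE$ for $\NEXP^{\NP}$ and $\PiE$ for the class of complements. The class $\Ptime^{\K}$ is polynomial time with an oracle from $\K$, and $\Ptime^{\K[\log]}$ allows only logarithmically many queries. Complementing the oracle changes neither class. We have $\Theta_2^p=\Ptime^{\NP[\log]}$.

Hardness refers to logspace many-one reductions, except that for (uniform) $\NC$ it refers to uniform $\mathsf{AC}^0$ many-one reductions. Formulas are written in infix notation. Evaluating a Boolean formula is $\NC$-complete \citep{Buss}. If $g(x,s)$ is computable in polynomial time and $m$ is a polynomial, then a circuit for $s\mapsto g(x,s)$ on $\{0,1\}^{m(|x|)}$ can be built from $x$ in logarithmic space. We therefore specify circuits by polynomial-time algorithms.

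\paragraph{Exponentially Large CNFs.}
We index the unknowns of a CNF by strings $i\in\{0,1\}^t$. A CNF literal is a pair $(i,c)$ with $c\in\{0,1\}$. It is true under $\alpha\colon\{0,1\}^t\to\{0,1\}$ if $\alpha(i)=c$. A $k$-clause is a $k$-tuple of literals, and hence a string of $k(t+1)$ bits. Shorter non-empty clauses are padded by repeating a literal. A $k$-CNF is a set of $k$-clauses.

A family of sets $Z_x\subseteq\{0,1\}^{m(|x|)}$, with $m$ a polynomial, is \emph{uniform} if $z\in Z_x$ is decidable in polynomial time from $x$ and $z$. We use the following standard facts; for succinct complete problems, see \citet[Ch.~20]{Pap} and \citet{GLV}.

\begin{proposition}\label{prop:uniform}
\leavevmode
\begin{enumerate}
\item For a uniform family $(Z_x)$, one can compute from $x$ in logarithmic space a formula $\theta\in\PL$ such that $Z_x$ is the projection of $X_\theta$ to the first $m(|x|)$ variables. The underlying set of variables depends only on $|x|$.
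\item For $A\in\NEXP$, there is a uniform family of $3$-CNFs $F_x$ such that $x\in A$ if and only if $F_x$ is satisfiable.
\item For $A\in\PiE$, there are uniform families of $3$-CNFs $F_x$ and of sets $U_x$ of unknowns such that $x\in A$ if and only if every assignment to $U_x$ extends to a satisfying assignment of $F_x$.
\end{enumerate}
\end{proposition}

For item~1, take a circuit for membership in $Z_x$ and introduce a variable for each gate. The formula says that all gates are evaluated correctly and that the output is $1$. Item~2 is the Cook--Levin tableau of an exponential-time machine, whose clauses are recognised by comparing times and positions written in binary. For item~3, membership in $A$ has the form ``for all $y$ there is $z$ such that a deterministic exponential-time machine accepts $(x,y,z)$'', with $y,z$ of exponential length. Take the tableau of this machine, and let $U_x$ hold the bits of $y$.

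\section{Cumulative Reasoning}

\paragraph{Relational Models.}
A \emph{label} is a set $M$ of teams over $N$. We write $M\models\varphi$ if every team in $M$ satisfies $\varphi$. The next definition follows KLM and SKM26.

\begin{definition}
A \emph{relational model} $\langle\St,\ell,R\rangle$ consists of a set $\St$ of states, a label $\ell(s)$ for each state, and a binary relation $R$ on $\St$. Put $\St(\varphi)=\{s\in\St\mid\ell(s)\models\varphi\}$. A state $s\in D\subseteq\St$ is \emph{minimal} in $D$ if no $s'\in D$ has $s'Rs$. We write $\varphi\nm\psi$ if all minimal states of $\St(\varphi)$ lie in $\St(\psi)$.

A set $D$ is \emph{smooth} if for each non-minimal $s\in D$ there is a minimal $s'\in D$ with $s'Rs$. The model is \emph{cumulative} for a logic if $\St(\varphi)$ is smooth for all formulas $\varphi$ of that logic over $N$. A cumulative model is \emph{preferential} if $R$ is a strict partial order and every label consists of one team.
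\end{definition}

All our models are finite, so they are cumulative for each of our logics whenever $R$ is a strict partial order. Unfolding the definition, $\varphi\nm\psi$ holds if and only if
\begin{equation}\label{eq:ent}
\forall s\in\St\;\bigl[\,s\notin\St(\varphi)\ \text{ or }\ s\in\St(\psi)\ \text{ or }\ \exists s'\in\St\,(s'Rs\text{ and }s'\in\St(\varphi))\,\bigr].
\end{equation}

\paragraph{Representations of Models.}
The set $N$ is always listed in the input.

\begin{definition}\label{def:labels}
A label can be described in three formats.
\begin{itemize}
\item A $\tlist$-description lists its teams, each as a list of bit vectors.
\item A $\tflat$-description is a formula $\theta\in\PL$. It describes the label $\{X_\theta\}$.
\item A $\tdep$-description is a formula $\chi\in\PLdep$. It describes the label $\mods\chi$.
\end{itemize}
\end{definition}

By Proposition~\ref{prop:basic}, the labels $\{X_\theta\}$ and $\mods\theta$ satisfy the same formulas, so $\tflat$ is a special case of $\tdep$. By the same proposition, every label satisfies the same formulas as some label $\mods\chi$.

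\begin{definition}\label{def:models}
Let $\tau\in\{\tlist,\tflat,\tdep\}$. An \emph{explicit $\tau$-representation} of a model lists the states with $\tau$-descriptions of their labels and gives the adjacency matrix of $R$. A \emph{succinct $\tau$-representation} is a pair of circuits $\mathcal L,\mathcal O$. On input $s\in\{0,1\}^m$, the circuit $\mathcal L$ either reports that $s$ is not a state or outputs a padded $\tau$-description of $\ell(s)$. For states $s,s'$, we have $sRs'$ if and only if $\mathcal O(s,s')=1$.
\end{definition}

\section{Complexity of Label Checking}

Condition~\eqref{eq:ent} refers to the labels only through tests of the form $\ell(s)\models\varphi$. We study these tests first.

\begin{center}
\begin{tabular}{lp{10cm}}
\toprule
\textbf{Problem:} & label checking for format $\tau$ and width $k\in\mathbb N\cup\{\infty\}$\\
\midrule
\textbf{Input:} & A $\tau$-description of a label $M$ and a formula $\varphi$ with $w(\varphi)\le k$.\\
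\textbf{Question:} & Does $M\models\varphi$ hold?\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Upper Bounds.}
We use the familiar reading of dependence atoms as Skolem functions. Let $\dep{\vec a_1,b_1},\dots,\dep{\vec a_d,b_d}$ be the occurrences of dependence atoms in $\varphi$. For $J\subseteq\{1,\dots,d\}$, replace the $j$th occurrence by $\bot$ if $j\in J$ and by $\top$ otherwise. Let $\varphi[v,J]\in\{0,1\}$ be the classical value of the result under the valuation $v$. Enlarging $J$ cannot increase this value.

Regard the values of Boolean functions $f_1,\dots,f_d$, where $f_j$ has arity $|\vec a_j|$, as unknowns. Let $\Gamma_k(X,\varphi)$ consist of the clauses
\[
\bigvee_{j\in J}\bigl[f_j(v(\vec a_j))=v(b_j)\bigr]
\qquad\text{for all } v\in X\text{ and all }J\text{ with }|J|\le k\text{ and }\varphi[v,J]=0 .
\]
For $J=\emptyset$ this is the empty clause.

\begin{lemma}\label{lem:clauses}
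For $f=(f_1,\dots,f_d)$, let $I_f(v)=\{j\mid f_j(v(\vec a_j))\ne v(b_j)\}$. If $w(\varphi)\le k$, the following are equivalent:
\begin{enumerate}
\item $X\models\varphi$;
\item there is $f$ such that $\varphi[v,I_f(v)]=1$ for all $v\in X$;
\item $\Gamma_k(X,\varphi)$ is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the equivalence of 1 and 2 by induction on $\varphi$. It is clear for literals and constants. A team satisfies $\dep{\vec a,b}$ exactly if one function maps $v(\vec a)$ to $v(b)$ for all its members $v$. The two sides of a connective contain disjoint sets of occurrences, so their functions can be chosen independently. This settles conjunction. For a disjunction, functions that witness the two parts of a split together witness~2. Conversely, given $f$, split $X$ into the valuations at which the left disjunct has value $1$ and those at which the right disjunct has value $1$.

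Next we claim that $\varphi[v,I]=0$ implies $\varphi[v,J]=0$ for some $J\subseteq I$ with $|J|\le w(\varphi)$. For a literal or constant take $J=\emptyset$, and for a dependence atom take its index. For a conjunction take the set obtained for a false conjunct. For a disjunction take the union of the sets obtained for the two disjuncts.

By the claim and monotonicity, $\varphi[v,I_f(v)]=0$ holds if and only if some $J\subseteq I_f(v)$ has $|J|\le k$ and $\varphi[v,J]=0$. This says that $f$ falsifies one of the clauses contributed by $v$. Hence 2 and 3 are equivalent.
\end{proof}

\begin{lemma}\label{lem:labelupper}
Label checking belongs to the classes given in Table~\ref{tab:main}.
\end{lemma}

\begin{proof}
\emph{Format $\tlist$.} We treat each listed team $X$ separately. For unrestricted width, guess the values of the $f_j$ at the arguments that occur in $X$ and test item~2 of Lemma~\ref{lem:clauses}. This gives $\NP$. For $k=2$, the clause set $\Gamma_2(X,\varphi)$ is computable in logarithmic space, and its satisfiability is decidable in $\NL$.

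For $k\le1$, the set $\Gamma_1(X,\varphi)$ is unsatisfiable exactly if it contains the empty clause or two complementary unit clauses. So $X\not\models\varphi$ if and only if $\varphi[v,\emptyset]=0$ for some $v\in X$, or there are $v,v'\in X$ and $j$ with
\[
\varphi[v,\{j\}]=\varphi[v',\{j\}]=0,\qquad v(\vec a_j)=v'(\vec a_j),\qquad v(b_j)\ne v'(b_j).
\]
These are polynomially many tests, and they can be run in parallel. Preparing the formulas to be evaluated takes only counting and table look-up, which are in uniform $\mathsf{TC}^0\subseteq\NC$. The evaluation is in $\NC$ \citep{Buss}. The criterion also shows that, for $k\le1$, a team that falsifies $\varphi$ has a subteam of size at most two that falsifies $\varphi$.

\emph{Format $\tdep$.} We have $\mods\chi\not\models\varphi$ if and only if some team $X$ satisfies $\chi$ but not $\varphi$. For $k\le1$ we may assume $|X|\le2$, by the last observation and downward closure. We can guess $X$ with a certificate for $X\models\chi$ and test $X\not\models\varphi$ in polynomial time. So label checking is in $\coNP$. For $k=2$, guess a team $X$ of at most exponential size with a certificate for $X\models\chi$. Since $\NL\subseteq\Ptime$, we can test $X\not\models\varphi$ in deterministic exponential time. This gives $\coNEXP$. For unrestricted width, the last test is one exponentially long query to an $\NP$ oracle, which gives $\PiE$.

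\emph{Format $\tflat$.} The case $k\le1$ is covered by format $\tdep$. For unrestricted width, write out $X_\theta$ and run the $\NP$ algorithm, which gives $\NEXP$. For $k=2$, run the $\NL$ algorithm on the listing of $X_\theta$, recomputing each input bit in polynomial space when it is needed. Savitch's theorem gives $\PSPACE$.
\end{proof}

\paragraph{Lower Bounds.}
All states of a model are tested against the same formula. We therefore need reductions that put the instance entirely into the label.

\begin{lemma}\label{lem:labellower}
Let $(\tau,k,\K)$ be one of
\begin{gather*}
(\tlist,2,\NL),\quad(\tlist,3,\NP),\\
(\tflat,0,\coNP),\quad(\tflat,2,\PSPACE),\quad(\tflat,3,\NEXP),\\
(\tdep,2,\coNEXP),\quad(\tdep,3,\PiE),
\end{gather*}
and let $A\in\K$. From $x$ one can compute in logarithmic space a set $N$ of variables, a formula $\varphi$, and a $\tau$-description of a label $M_x$ over $N$, such that:
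\begin{enumerate}
\item $x\in A$ if and only if $M_x\models\varphi$;
\item $N$ and $\varphi$ depend only on $|x|$;
\item $\varphi$ is a variable if $k=0$, and a disjunction of $k$ dependence atoms otherwise;
\item $M_x$ contains a non-empty team, and it consists of one team if $\tau\neq\tdep$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $(\tflat,0,\coNP)$ first. There is a polynomial-time $0/1$-valued function $g$ such that $x\in A$ if and only if $g(x,y)=1$ for all $y$ of a fixed polynomial length. Apply Proposition~\ref{prop:uniform}(1) to the set $Z_x$ of all strings $(y,g(x,y))$, and let $\varphi$ be the variable that holds the last bit of such a string.

\smallskip\noindent\emph{CNFs as teams.}
For $k\in\{2,3\}$, take pairwise distinct variables forming tuples $\vec a_1,\dots,\vec a_k$ of length $t$ and single variables $b_1,\dots,b_k$. In all remaining cases, $\varphi$ is
\[
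\delta_k=\dep{\vec a_1,b_1}\vee\dots\vee\dep{\vec a_k,b_k}.
\]
Identify the clause $((i_1,c_1),\dots,(i_k,c_k))$ with the valuation that gives $\vec a_j$ the value $i_j$ and $b_j$ the value $c_j$. Then every $k$-CNF $F$ is a team. Let $T$ be the set of all clauses $((i,c_1),\dots,(i,c_k))$ in which $c_1,\dots,c_k$ are not all equal. We claim that
\begin{equation}\label{eq:cnf}
F\cup T\models\delta_k\quad\text{if and only if}\quad F\text{ is satisfiable}.
\end{equation}
By Lemma~\ref{lem:clauses}, the left side says that there are $f_1,\dots,f_k$ such that every clause of $F\cup T$ has a position $j$ with $f_j(i_j)=c_j$. If $f_1=\dots=f_k$, this holds for all clauses of $T$. If $f_1(i),\dots,f_k(i)$ are not all equal for some $i$, it fails for the clause of $T$ with index $i$ and $c_j=1-f_j(i)$. So $T$ forces the functions to coincide, and then $F$ requires their common value to be a satisfying assignment. This proves~\eqref{eq:cnf}. Note that $T$ is non-empty.

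\smallskip\noindent\emph{Format $\tlist$.}
Reduce $A$ to $2$-SAT or $3$-SAT in logarithmic space, obtaining $F_x$. Choose $t=O(\log|x|)$, depending only on $|x|$, large enough to index all unknowns. Output $M_x=\{F_x\cup T\}$.

\smallskip\noindent\emph{Format $\tflat$.}
For $A\in\NEXP$, take $F_x$ from Proposition~\ref{prop:uniform}(2). For $A\in\PSPACE$, fix a deterministic polynomial-space machine that decides $A$, and index the unknowns by its configurations. Let $F_x$ contain the unit clause $(i_0,1)$ for the initial configuration $i_0$, the clause $((i,0),(i',1))$ whenever $i'$ is the successor of $i$, and the unit clause $(i,0)$ for every rejecting configuration $i$. This family of $2$-CNFs is uniform. It is satisfiable exactly if no rejecting configuration is reachable, that is, if $x\in A$. In both cases, apply Proposition~\ref{prop:uniform}(1) to $F_x\cup T$. Locality and~\eqref{eq:cnf} give the claim.

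\smallskip\noindent\emph{Format $\tdep$.}
A \emph{guarded $k$-CNF} is a set $G$ of pairs $(\lambda,\gamma)$, where $\lambda$ is a literal and $\gamma$ is a $k$-clause. An assignment $\alpha$ selects from it the $k$-CNF
\[
G|\alpha=\{\gamma\mid(\lambda,\gamma)\in G\text{ for some }\lambda\text{ that is true under }\alpha\}.
\]
To include a clause \emph{unconditionally} means to pair it with every literal. Such a clause belongs to $G|\alpha$ for all $\alpha$.

Let $(G_x)$ be a uniform family of guarded $k$-CNFs. Add the clauses of $T$ unconditionally, and regard the result as a team in which new variables $\vec a_0,b_0$ hold the guard $\lambda$. Let $\theta$ be the formula that Proposition~\ref{prop:uniform}(1) gives for this team, and put
\[
\chi=\theta\wedge\dep{\vec a_0,b_0}.
\]
A team satisfies $\chi$ if and only if, for some $\alpha$, it is contained in
\[
Y_\alpha=\{v\in X_\theta\mid\alpha(v(\vec a_0))=v(b_0)\}.
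\]
The projection of $Y_\alpha$ to the variables of $\delta_k$ is $(G_x|\alpha)\cup T$. In particular, $Y_\alpha$ is non-empty. By downward closure, locality and~\eqref{eq:cnf},
\begin{equation}\label{eq:guard}
\mods\chi\models\delta_k\quad\text{if and only if}\quad G_x|\alpha\text{ is satisfiable for every }\alpha.
\end{equation}
It remains to choose $G_x$ so that the right side is equivalent to $x\in A$.

For $A\in\PiE$ and $k=3$, take $F_x$ and $U_x$ from Proposition~\ref{prop:uniform}(3). Include the clauses of $F_x$ unconditionally. For $i\in U_x$ and $c\in\{0,1\}$, include the unit clause $(i,c)$ with guard $(i,c)$. This family is uniform, and $G_x|\alpha$ is satisfiable exactly if the restriction of $\alpha$ to $U_x$ extends to a satisfying assignment of $F_x$. So~\eqref{eq:guard} gives the claim.

For $A\in\coNEXP$ and $k=2$, take a uniform family of $3$-CNFs $F_x$, with indices of length $t_0$, such that $F_x$ is satisfiable if and only if $x\notin A$. Let $K=2^{3(t_0+1)}$. For $0\le h<K$, let $\gamma_h$ be the $3$-clause with binary code $h$. Put $t=3t_0+4$, so that $0,\dots,K$ can serve as indices, and pad the indices of $F_x$ to length $t$ when they are used in guards. Write $y_h$ for $(h,1)$ and $\neg y_h$ for $(h,0)$. Let $G_x$ contain
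\begin{itemize}
\item the unit clauses $y_0$ and $\neg y_K$, unconditionally;
\item the clause $\neg y_h\vee y_{h+1}$, unconditionally, for each $h<K$ with $\gamma_h\notin F_x$;
\item the clause $\neg y_h\vee y_{h+1}$ with guard $\lambda$, for each $\gamma_h\in F_x$ and each literal $\lambda$ of $\gamma_h$.
\end{itemize}
This family is uniform. If $\alpha$ satisfies $F_x$, then $G_x|\alpha$ contains all $K$ implications and is unsatisfiable. If $\alpha$ falsifies some $\gamma_h\in F_x$, then $\neg y_h\vee y_{h+1}$ is missing, and $G_x|\alpha$ is satisfied by making exactly $y_0,\dots,y_h$ true. So the right side of~\eqref{eq:guard} holds if and only if $F_x$ is unsatisfiable, that is, if $x\in A$.
\end{proof}

Together with the $\NC$-hardness of formula evaluation, Lemmas~\ref{lem:labelupper} and~\ref{lem:labellower} establish the column ``label checking'' of Table~\ref{tab:main}.

\section{Complexity of Cumulative Entailments}

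We now come to the main decision problems.

\begin{center}
\begin{tabular}{lp{10cm}}
\toprule
\textbf{Problem:} & $\Ent_\tau(\PDL_k\cuml)$, respectively $\SEnt_\tau(\PDL_k\cuml)$\\
\midrule
\textbf{Input:} & An explicit, respectively succinct, $\tau$-representation of a cumulative model, and $\varphi,\psi\in\PLdep$ of width at most $k$.\\
\textbf{Question:} & Does $\varphi\nm\psi$ hold in the model?\\
\bottomrule
\end{tabular}
\end{center}

The width bound applies to $\varphi$ and $\psi$, not to label descriptions. We omit the subscript $\tlist$. For $\tau=\tlist$ and $k\in\{0,\infty\}$, we obtain the four problems of SKM26; see also Remark~\ref{rem:sizes}.\footnote{The problem statement for $\PDL$ in SKM26 writes $\varphi,\psi\in\PL$. We allow dependence atoms there, as the accompanying proof does.} Cumulativity is treated as a promise until Theorem~\ref{thm:promise}. Up to that point, all upper bounds hold for arbitrary relational models, and all lower bounds use strict partial orders.

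\paragraph{From Labels to Models.}
Two lemmas transfer the bounds of the previous section. The first is a census argument in the manner of \citet{Hem}.

\begin{lemma}\label{lem:census}
Let $\K\in\{\NP,\NEXP,\SigE\}$, and suppose that label checking for $\tau$ and $k$, or its complement, is in $\K$. Then $\Ent_\tau(\PDL_k\cuml)\in\Ptime^{\K[\log]}$. If $\K$ is $\NEXP$ or $\SigE$, then also $\SEnt_\tau(\PDL_k\cuml)\in\Ptime^{\K}$.
\end{lemma}

\begin{proof}
Fix a nondeterministic $\K$-machine $V$ for label checking or for its complement. Given an instance, let $Q=\St\times\{\varphi,\psi\}$. Let $Q^+$ be the set of pairs $(s,\xi)\in Q$ such that $V$ accepts the description of $\ell(s)$ together with $\xi$. The set $Q^+$ determines $\St(\varphi)$ and $\St(\psi)$.

The oracle receives the instance, a binary number $c$ and a flag. Its machine guesses a set $Q'\subseteq Q$ of size $c$ and an accepting run of $V$ for every member of $Q'$. If the flag is off, it then accepts. If the flag is on, it evaluates~\eqref{eq:ent} under the assumption $Q^+=Q'$ and accepts if the result is true.

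For an explicit model, this takes polynomially many runs of $V$ and polynomial additional time. For a succinct model, it takes exponentially many runs of $V$ on inputs of polynomial length, and exponential additional time. So the oracle is in $\K$ in all the stated cases.

With the flag off, the oracle says whether $c\le|Q^+|$. Binary search thus finds $|Q^+|$ with $O(\log(|Q|+2))$ queries. This number is logarithmic in the input length for explicit models and polynomial for succinct ones. For $c=|Q^+|$, the only set whose verification can succeed is $Q'=Q^+$. One more query, with the flag on, therefore decides the instance.
\end{proof}

The second lemma uses the idea of \citet{Kre}: the preference relation selects the correct sequence of oracle answers.

\begin{lemma}\label{lem:lex}
Let $(\tau,k,\K)$ be a triple from Lemma~\ref{lem:labellower} other than those for $\NL$ and $\PSPACE$. Then $\Ent_\tau(\PDL_k\cuml)$ is $\Ptime^{\K[\log]}$-hard and $\SEnt_\tau(\PDL_k\cuml)$ is $\Ptime^{\K}$-hard. This holds even if $R$ is a linear order, $\varphi$ is as in Lemma~\ref{lem:labellower}, and $\psi$ is a variable. For $\tau\ne\tdep$, the models can be taken to be preferential.
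\end{lemma}

\begin{proof}
Let $B$ be decided by a polynomial-time machine with an oracle $A_0\in\K$. By adding a clock and dummy queries, we may assume that on input $x$ it runs in polynomial time and asks exactly $q=q(|x|)$ queries, whatever answers it receives. Here $q$ is logarithmic in the explicit case and polynomial in the succinct case.

Call $u=u_1\cdots u_{q+1}\in\{0,1\}^{q+1}$ \emph{sound} for $x$ if the run with answers $u_1,\dots,u_q$ has output $u_{q+1}$ and every query that is answered by $1$ in this run belongs to $A_0$. The language
\[
A=\{\langle x,u\rangle\mid u\text{ is sound for }x\}
\]
is in $\K$, because $\K$ is closed under conjunctions of polynomially many instances. We use a pairing for which $|\langle x,u\rangle|$ depends only on $|x|$ and $|u|$.

Let $u^*$ consist of the correct answers and the correct output. It is sound. Let $u\ne u^*$ be sound, and let $j$ be the first position at which the two differ. The answers determine the output, so $j\le q$. Both runs ask the same $j$th query. If $u_j=1$, that query is in $A_0$, and hence $u^*_j=1$, a contradiction. So $u_j=0$ and $u^*_j=1$. Thus $u^*$ is the lexicographically greatest sound string.

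Apply Lemma~\ref{lem:labellower} to $A$. For fixed $x$, all the labels $M_{\langle x,u\rangle}$ come with the same $N$ and $\varphi$. Let $r$ be a new variable. Put $\St=\{0,1\}^{q+1}$, and let $uRu'$ hold if $u$ is lexicographically greater than $u'$. Obtain $\ell(u)$ from $M_{\langle x,u\rangle}$ by giving $r$ the value $u_{q+1}$ in every valuation. For a description by a formula, this means adding the conjunct $r$ or $\neg r$.

By locality, $\St(\varphi)$ is the set of sound strings. Its only minimal state is $u^*$. Since $\ell(u^*)$ contains a non-empty team, it satisfies $r$ if and only if $u^*_{q+1}=1$. Hence $\varphi\nm r$ if and only if $x\in B$.

For logarithmic $q$, the model can be printed in logarithmic space. For polynomial $q$, the order and the label descriptions are computable in polynomial time from $x$ and the states. This gives the two circuits.
\end{proof}

\paragraph{Explicit Models.}
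The next theorem settles the two non-succinct problems of SKM26. Membership in $\Theta_2^p$ and hardness for $\NC$ are already proved there.

\begin{theorem}\label{thm:explicit}
\leavevmode
\begin{enumerate}
\item $\Ent(\PDL\cuml)$ is $\Theta_2^p$-complete, and so is $\Ent(\PDL_k\cuml)$ for each $k\ge3$. Hardness holds for linearly ordered preferential models, with $\varphi$ a disjunction of three dependence atoms and $\psi$ a variable.
\item $\Ent(\PDL_2\cuml)$ is $\NL$-complete.
\item $\Ent(\TPL\cuml)$ and $\Ent(\PDL_1\cuml)$ are $\NC$-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
For item~1, membership follows from Lemmas~\ref{lem:labelupper} and~\ref{lem:census}. Hardness is Lemma~\ref{lem:lex} for $(\tlist,3,\NP)$.

For item~2, label checking and its complement are in $\NL$, as $\NL=\mathsf{coNL}$. Go through all states $s$, guess which of the three alternatives in~\eqref{eq:ent} holds, and verify it. For hardness, take $M_x$ and $\varphi$ from Lemma~\ref{lem:labellower} for $(\tlist,2,\NL)$. In the model with one state, label $M_x$ and empty relation, $\top\nm\varphi$ is equivalent to $M_x\models\varphi$.

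For item~3, compute membership in $\St(\varphi)$ and $\St(\psi)$ for all states in parallel. By Lemma~\ref{lem:labelupper}, this is possible in $\NC$. Condition~\eqref{eq:ent} adds a polynomial-size circuit of constant depth and unbounded fan-in, so the whole computation is in $\NC$. For hardness, take one state with label $\{\{v\}\}$ and the empty relation. For $\theta\in\PL$, we have $\top\nm\theta$ if and only if $\theta$ is true under $v$.
\end{proof}

\paragraph{Succinct Models.}
When circuits output the labels as lists, the width makes no difference. The upper bound below is stated in SKM26.

\begin{theorem}\label{thm:succinct}
$\SEnt(\PDL_k\cuml)$ is $\Pi_2^p$-complete for every $k\in\mathbb N\cup\{\infty\}$. In particular, $\SEnt(\PDL\cuml)$ and $\SEnt(\TPL\cuml)$ are $\Pi_2^p$-complete. Hardness holds for the fixed query $p\nm r$ and for preferential models whose teams are singletons and whose order has no chain of three states.
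\end{theorem}

\begin{proof}
By Lemma~\ref{lem:labelupper}, membership of a state in $\St(\varphi)$ or $\St(\psi)$ has certificates that can be checked in polynomial time. Condition~\eqref{eq:ent} then reads as follows. For every state $s$ and every certificate for $s\in\St(\varphi)$, there is a certificate for $s\in\St(\psi)$, or there are a state $s'$ with $s'Rs$ and a certificate for $s'\in\St(\varphi)$. This is a $\Pi_2^p$ condition.

For hardness, let $B=\{x\mid\forall y\,\exists z\ \langle x,y,z\rangle\in A\}$, where $A\in\Ptime$ and $y,z$ range over $\{0,1\}^{q(|x|)}$ for a polynomial $q$. The model has an \emph{upper} state $s_y$ for every $y$ and a \emph{lower} state $s_{y,z}$ for every $y,z$. They are encoded as $1y0^{q(|x|)}$ and $0yz$. The relation consists of the pairs $s_{y,z}\,R\,s_y$ and is a strict partial order. Each label is $\{\{v\}\}$ for a valuation $v$ of $p$ and $r$. At upper states, $v(p)=1$ and $v(r)=0$. At $s_{y,z}$, we put $v(r)=1$, and $v(p)=1$ if and only if $\langle x,y,z\rangle\in A$. The order and the labels are computable in polynomial time.

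The states that falsify $r$ are exactly the upper states, and they all lie in $\St(p)$. So $p\nm r$ if and only if no upper state is minimal in $\St(p)$. This says that for every $y$ there is $z$ with $s_{y,z}\in\St(p)$, that is, $x\in B$.
\end{proof}

\begin{remark}\label{rem:sizes}
With $n=|N|$, the definition of succinct models in SKM26 asks for circuits of size $n^{O(1)}$. The discussion preceding it also mentions the sizes $(2^n)^{O(1)}$ and $(2^{2^n})^{O(1)}$, which suit characteristic vectors of teams and of sets of teams. Theorem~\ref{thm:succinct} holds under each of these conventions, as long as the circuits are part of the input and $\mathcal L$ outputs the label.

For membership, a characteristic vector can be turned into a list in time polynomial in its length. For hardness, let $\sigma\ge16$ bound the size of the circuits constructed above. Add unused variables with value $0$ until $n$ equals $\sigma$, $\lceil\log\sigma\rceil$ or $\lceil\log\log\sigma\rceil$, respectively. Only three labels occur, and their encodings have length $O(\sigma^2)$ in each case. So the new circuits have size $\sigma^{O(1)}$ and meet the respective bound.
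\end{remark}

All lower bounds in Theorems~\ref{thm:explicit} and~\ref{thm:succinct} use preferential models. Those for $\NC$ and $\Pi_2^p$ use only singleton teams and $\PL$-formulas, which is the classical setting. We thus obtain the exact complexity of the problems that SMK25 leave open, with labels given explicitly.

\begin{corollary}\label{cor:pref}
$\Ent(\CPL\pref)$ and $\Ent(\TPL\pref)$ are $\NC$-complete, and $\Ent(\PDL\pref)$ is $\Theta_2^p$-complete. The succinct versions of all three problems are $\Pi_2^p$-complete.
\end{corollary}

\paragraph{Labels Described by Formulas.}
A $\tflat$-description can denote a team of exponential size, and a $\tdep$-description can denote doubly exponentially many teams. From width two on, the two formats lead to different entries in the table.

\begin{theorem}\label{thm:formulas}
The problems $\Ent_\tau(\PDL_k\cuml)$ and $\SEnt_\tau(\PDL_k\cuml)$ are complete for, respectively,
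\begin{enumerate}
\item $\Theta_2^p$ and $\Pi_3^p$, if $\tau\in\{\tflat,\tdep\}$ and $k\le1$;
\item $\PSPACE$ and $\PSPACE$, if $\tau=\tflat$ and $k=2$;
\item $\Ptime^{\NEXP[\log]}$ and $\Ptime^{\NEXP}$, if $\tau=\tflat$ and $3\le k\le\infty$, or if $\tau=\tdep$ and $k=2$;
\item $\Ptime^{\SigE[\log]}$ and $\Ptime^{\SigE}$, if $\tau=\tdep$ and $3\le k\le\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the bounds of Lemma~\ref{lem:labelupper} throughout. Hardness carries over to larger $k$, and from $\tflat$ to $\tdep$.

In item~1, label checking is in $\coNP$. For explicit models, apply Lemma~\ref{lem:census} with $\K=\NP$ and Lemma~\ref{lem:lex} with $(\tflat,0,\coNP)$. For succinct models, \eqref{eq:ent} is a $\forall\exists$ condition whose matrix is decidable in $\Ptime^{\NP}$. So the problem is in $\Pi_3^p$.

For $\Pi_3^p$-hardness, write a given $B\in\Pi_3^p$ as $\{x\mid\forall y\,\exists z\ \langle x,y,z\rangle\in A\}$ with $A\in\coNP$. Lemma~\ref{lem:labellower} for $(\tflat,0,\coNP)$ gives a variable $p$ and formulas $\theta_{y,z}$ over a common set of variables, such that $X_{\theta_{y,z}}\models p$ if and only if $\langle x,y,z\rangle\in A$. Use the states and the order from the proof of Theorem~\ref{thm:succinct}. With a new variable $r$, describe the label of $s_y$ by $p\wedge\neg r$ and the label of $s_{y,z}$ by $\theta_{y,z}\wedge r$. Again the upper states lie in $\St(p)$ and are the only states that falsify $r$. Hence $p\nm r$ if and only if $x\in B$.

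In item~2, label checking is in $\PSPACE$. We can evaluate~\eqref{eq:ent} in polynomial space by cycling through all pairs of states. For hardness, use Lemma~\ref{lem:labellower} for $(\tflat,2,\PSPACE)$ and the query $\top\nm\varphi$ in a model with one state and the empty relation.

In item~3, label checking or its complement is in $\NEXP$, so Lemma~\ref{lem:census} gives membership. Hardness is Lemma~\ref{lem:lex} for $(\tflat,3,\NEXP)$ and for $(\tdep,2,\coNEXP)$.

In item~4, the complement of label checking is in $\SigE$. Apply Lemma~\ref{lem:census} with $\K=\SigE$ and Lemma~\ref{lem:lex} with $(\tdep,3,\PiE)$.
\end{proof}

\paragraph{Recognising Cumulative Models.}
Cumulativity quantifies over all formulas, so it is not evident how to check it. We finish by determining the cost of this check for explicit models with listed labels.

\begin{theorem}\label{thm:promise}
For both $\PDL$ and $\TPL$, it is $\coNP$-complete to decide whether a relational model in explicit $\tlist$-representation is cumulative. If inputs that are not cumulative must be rejected, then $\Ent(\PDL\cuml)$ is $\Theta_2^p$-complete and $\Ent(\TPL\cuml)$ is $\coNP$-complete.
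\end{theorem}

\begin{proof}
For membership, let $D\subseteq\St$, and let $\mathcal X_D$ be the set of teams that occur in labels of states in $D$. For $\PDL$, let $H_D$ consist of the empty team and all subteams of members of $\mathcal X_D$. For $\TPL$, let $H_D$ consist of all subteams of $\bigcup\mathcal X_D$. In both cases, $H_D$ is defined by a formula of the logic: use Proposition~\ref{prop:basic}(4) for $\PDL$ and a disjunctive normal form for $\TPL$. Proposition~\ref{prop:basic} also shows that $H_D\subseteq\mods\varphi$ for every formula $\varphi$ of the logic with $D\subseteq\St(\varphi)$. Hence $D$ has the form $\St(\varphi)$ if and only if
\[
D=\{s\in\St\mid\ell(s)\subseteq H_D\}.
\]
This can be tested in polynomial time. To refute cumulativity, guess a set $D$ that passes the test and is not smooth.

For hardness, let $F$ be a CNF with clauses $C_1,\dots,C_m$, where $m\ge1$. For each literal $\lambda$ over the unknowns of $F$, take a variable $p_\lambda$, and let $v_\lambda$ be the valuation that makes only $p_\lambda$ true. The model has
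\begin{itemize}
\item states $o,c_1,\dots,c_m$, each with label $\{\emptyset\}$;
\item a state $s_\lambda$ with label $\{\{v_\lambda\}\}$ for each literal $\lambda$;
\item a state $d_y$ with label $\{\{v_y\},\{v_{\neg y}\}\}$ for each unknown $y$.
\end{itemize}
The relation consists of $c_jRo$ for all $j$, of $d_yRo$ for all $y$, and of $s_\lambda Rc_j$ whenever $\lambda$ occurs in $C_j$.

For a formula $\varphi$, put $\Lambda=\{\lambda\mid\{v_\lambda\}\models\varphi\}$. Every set $\Lambda$ of literals arises in this way, namely from the $\PL$-formula $\bigvee_{\lambda\in\Lambda}p_\lambda$. The set $\St(\varphi)$ consists of $o$, all $c_j$, the states $s_\lambda$ with $\lambda\in\Lambda$, and the states $d_y$ with $y,\neg y\in\Lambda$. States of the last two kinds have no predecessors and are minimal. So each $c_j$ is minimal or has a minimal predecessor, and only $o$ can violate smoothness.

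The state $o$ is not minimal, since $c_1Ro$. It has a minimal predecessor exactly if some $d_y$ lies in $\St(\varphi)$ or some $c_j$ is minimal. The latter means that $C_j$ has no literal in $\Lambda$. Thus $\St(\varphi)$ fails to be smooth if and only if $\Lambda$ contains no complementary pair and meets every clause. For either logic, the model is therefore cumulative if and only if $F$ is unsatisfiable.

For the last statement, the upper bounds combine the $\coNP$ test with the algorithms of Theorem~\ref{thm:explicit}. The $\Theta_2^p$-hardness proof produces only cumulative models, so it still applies. The $\coNP$-hardness for $\TPL$ follows from the model just constructed and the query $\top\nm\top$.
\end{proof}

\section{Conclusion}

We have given matching bounds for the four entailment problems of SKM26 and for their preferential counterparts. With listed labels, and with the class of models taken as a promise, cumulative and preferential entailment have the same complexity. With labels described by formulas, passing from single teams to sets of teams moves succinct entailment for $\PDL$ from $\Ptime^{\NEXP}$ to $\Ptime^{\NEXP^{\NP}}$. At width two, it moves the problem from $\PSPACE$ to $\Ptime^{\NEXP}$.

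One case that we do not classify is succinct entailment for strong cumulative models, in which $R$ is asymmetric and each $\St(\varphi)$ has exactly one minimal state. There, $\varphi\nm\psi$ holds exactly if some minimal state of $\St(\varphi)$ satisfies $\psi$. For listed labels this is a $\Sigma_2^p$ condition, so the lower bound of Theorem~\ref{thm:succinct} does not extend to strong models unless the polynomial hierarchy collapses. A second question is the complexity of System~C reasoning over $\PDL$ when the input is a set of conditionals instead of a model.

\end{document}
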